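\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\wL}{\widetilde{L}}
\newcommand{\Binit}{B_{\mathrm{init}}}
\newcommand{\tn}[1]{\llbracket #1\rrbracket}
\newcommand{\alg}[1]{\textsf{\small #1}}

\title{One Lemma Suffices for Error Feedback with Momentum!}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed training saves bandwidth by compressing messages, and error feedback keeps the resulting bias under control. \citet{FTR} proved that error feedback combined with Polyak's momentum, a method called \alg{EF21-SGDM}, converges on smooth nonconvex problems with one sample per node and iteration, however heterogeneous the data. Their proof derives three error recursions and combines them. We give a proof of the same theorem, with the same assumptions, step-sizes and rates, that takes about one page. Its main observation is that compression changes the norm in which the momentum error should be measured. In the right norm, a single momentum estimate produces both step-size restrictions, the linear speedup in the number of nodes, and the term coupling momentum to compression. This estimate and the estimate for the compressor are two instances of one three-line lemma. A third instance gives the rate of the double momentum method.
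\end{abstract}

\section{Introduction}

When a model is trained on data spread over many machines, sending a gradient can cost more than computing it. Practical methods therefore communicate compressed information, obtained from a few samples at a time. Their analysis has to handle the bias of compression, the noise of sampling and the differences between local datasets together.

\medskip
{\bf 1.1 The problem.} A server and $n$ nodes cooperate to solve
\[
\min_{x\in\R^d} f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\E_{\xi_i\sim\mathcal D_i}[f_i(x,\xi_i)].
\]
The functions $f_i$ may be nonconvex, and the distributions $\mathcal D_i$ need not be related. The goal is a random point $\hat x$ with $\E\|\nabla f(\hat x)\|\le\varepsilon$.

\medskip
{\bf 1.2 Aiming for a short proof with no loss of strength.} Our subject is the main result of \citet[Theorem~3]{FTR}. We prove both of its parts: the bound valid for every momentum parameter, and the rate obtained after tuning. The proof uses only the triangle inequality, the orthogonality of fresh noise to the past, and the quadratic upper bound for smooth functions.

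\section{Compression, Momentum, and Their Analysis}

We work with the usual class of biased compressors.

\begin{definition}[Contractive compressors]\label{def:C}
Let $\alpha\in(0,1]$. A deterministic or random map $\cC:\R^d\to\R^d$ is $\alpha$-contractive if $\E\|x-\cC(x)\|^2\le(1-\alpha)\|x\|^2$ for every $x\in\R^d$.
\end{definition}

For example, Top$K$ is $(K/d)$-contractive. Given $x^0\in\R^d$, a step-size $\gamma>0$ and a momentum parameter $\eta\in(0,1]$, the method of \citet{FTR} iterates
\begin{equation}\label{eq:method}
\text{\alg{EF21-SGDM}:}\qquad
\begin{aligned}
x^{t+1}&=x^t-\gamma g^t,\qquad \textstyle g^t:=\frac1n\sum_{i=1}^n g_i^t,\\
v_i^{t+1}&=(1-\eta)v_i^t+\eta\nabla f_i(x^{t+1},\xi_i^{t+1}),\\
g_i^{t+1}&=g_i^t+\cC(v_i^{t+1}-g_i^t).
\end{aligned}
\end{equation}
Node $i$ initializes $v_i^0=g_i^0$ to the mean of $\Binit\ge1$ stochastic gradients of $f_i$ at $x^0$.

\subsection{Brief history of the proofs}

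Error feedback goes back to \citet{Seide}, and momentum to \citet{Polyak}. The last line of \eqref{eq:method} is the \alg{EF21} mechanism of \citet{EF21}. They bound its error by a one-step recursion, and pay for the drift with the negative term in the descent inequality of \citet{PAGE}. The idea of letting one abstract recursion cover several mechanisms appears in \citep{3PC}. \citet{CM} treat momentum as a gradient estimator with a contracting error. \citet{FTR} analyze \eqref{eq:method} by splitting $\nabla f(x^t)-g^t$ into a momentum error and a compression error. Theirs is the simplest earlier proof of the theorem that we know.

Later work has mostly changed the method or the setting. \citet{SCAFCOM} allow local steps and partial participation, and \citet{EControl} use a different feedback mechanism. The decentralized extension of \citet{MoTEF} relies on a seven-term Lyapunov function, with separate terms for the averaged and the per-node momentum errors. \citet{Khirirat} and \citet{Sadiev} normalize the step. This fixes the step lengths in advance and lets the errors be unrolled, but it does not apply to \eqref{eq:method}. \citet{Tight} obtain tight Lyapunov functions for \alg{EF21} on strongly convex problems with exact gradients.

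\subsection{Key issue: three recursions for two mechanisms!}

The length of the proof in \citep[Appendix~F]{FTR} has three causes.

\textbf{$\bullet$ Momentum is analyzed twice.} The averaged momentum error is needed for the linear speedup in $n$. The per-node momentum errors are needed because they drive the compressors. Each gets its own recursion.

\textbf{$\bullet$ Compression is analyzed from scratch.} A third recursion is derived by a separate calculation. It contains the gap $\nabla f_i(x^{t+1})-v_i^t$, whose time indices do not match, so this gap has to be split once more.

\textbf{$\bullet$ The step length appears everywhere.} All three recursions contain $\|x^{t+1}-x^t\|^2$. Its coefficients have to be carried through successive substitutions before the step-size condition can be used.

This leads to the following question.
\begin{quote}\em
Can one estimate serve both mechanisms, and be used only once for each, without weakening the theorem?
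\end{quote}
We show that it can.

\medskip
{\bf Summary of contributions.} Table~\ref{tab} compares the two proofs.

$\bullet$ We measure the momentum error in a {\em norm that already contains the cost of compression}. This removes one of the three error sequences, and both step-size restrictions enter the error analysis in a single line.

$\bullet$ We prove one {\em tracking lemma}, whose hypothesis is read directly off the update rules. It controls an error both before and after its target moves, so the mismatched gap needs no separate treatment.

$\bullet$ We recover the rate of the {\em double momentum} method with no further lemma.

The rates are not new. We keep the error splitting of \citet{FTR} and the descent inequality of \citet{PAGE}, which we rederive. Up to constants, the relative weight in our norm is that of the two momentum terms in the Lyapunov function of \citet{FTR}. Estimating norms of whole trajectories and then closing the loop is the small-gain viewpoint of \citet{Zames}, used in optimization by \citet{NOS} and \citet{HL}. No result from these papers is assumed.

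\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs, apart from the descent inequality that both use.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|}
\hline
 & \citet{FTR} & \bf This work\\
\hline
Error sequences & 3 & 2\\
Separate derivations of a contraction estimate & 3 & 1\\
Uses of Young's inequality & 5 & 2\\
Error estimates that invoke smoothness & 3 & 1\\
\hline
Error sequences for double momentum & 5 & 3\\
Further lemmas for double momentum & 2 & 0\\
\hline
\end{tabular}
\end{table}

\section{Main Results}

The assumptions are those of \citet{FTR}.

\begin{assumption}[Smoothness and lower boundedness]\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz, the gradient of $f_i$ is $L_i$-Lipschitz for each $i$, and $f^*:=\inf f$ is finite. We put $\wL^2:=\frac1n\sum_{i=1}^nL_i^2$ and $\delta_0:=f(x^0)-f^*$.\footnote{Since $\wL$ is itself a Lipschitz constant of $\nabla f$, we take $L\le\wL$, as in \citep{FTR}. This is used only for the tuned rates, whose parameter choices also presuppose $\sigma,\delta_0>0$.}
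\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
For all $i$ and $x$, the vector $\nabla f_i(x,\xi_i)-\nabla f_i(x)$ has mean zero and second moment at most $\sigma^2$.
\end{assumption}

As usual, samples are drawn independently of each other and of the past, and the compressors use fresh randomness in each iteration. Throughout, $\hat x^T$ is drawn uniformly from $x^0,\dots,x^{T-1}$, and $\cO$ hides only absolute constants.

\subsection{Compression as a change of norm}

We first explain the idea. The momentum errors $\nabla f_i(x^t)-v_i^t$ reach the server by two routes. Their average enters $g^t$ directly. In addition, each of them moves $v_i^t$ by a fraction $\eta$ of its size per step, and $g_i^t$ lags behind $v_i^t$ by up to $2/\alpha$ times such a movement. The total cost of a tuple of errors $z=(z_1,\dots,z_n)\in(\R^d)^n$ is therefore measured by
\begin{equation}\label{eq:norm}
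\|z\|_*^2:=\|\bar z\|^2+\frac{4\eta^2}{\alpha^2}\|z\|_n^2,
\qquad\text{where}\quad
\bar z:=\frac1n\sum_{i=1}^nz_i,\quad \|z\|_n^2:=\frac1n\sum_{i=1}^n\|z_i\|^2 .
\end{equation}
This norm comes from an inner product, so momentum behaves in it just as it does on a single machine. In this norm, the map $x\mapsto(\nabla f_i(x))_{i=1}^n$ is $L_*$-Lipschitz and the gradient noise has variance at most $\sigma_*^2$, where
\begin{equation}\label{eq:star}
L_*^2:=L^2+\frac{4\eta^2}{\alpha^2}\wL^2,\qquad
\sigma_*^2:=\frac{\sigma^2}{n}+\frac{4\eta^2}{\alpha^2}\sigma^2 .
\end{equation}
On a single machine without compression, the condition $\gamma\lesssim\eta/L$ leaves an error of order $\eta\sigma^2$. Substituting \eqref{eq:star} predicts both step-size restrictions of the next theorem, and two of its three noise terms. The remaining term $\eta^2\sigma^2/\alpha$ is the fresh noise seen by the compressors.

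\subsection{Convergence of distributed error feedback with momentum}

Let\footnote{This is the expected initial value of the Lyapunov function in \citep{FTR}, whose compression term vanishes because $g_i^0=v_i^0$. The last term is printed there without the factor $1/n$. Including it only strengthens the theorem.}
\[
\Lambda_0:=\delta_0+\frac{\gamma\eta}{\alpha^2n}\sum_{i=1}^n\E\|v_i^0-\nabla f_i(x^0)\|^2
+\frac\gamma\eta\,\E\Big\|\frac1n\sum_{i=1}^n\big(v_i^0-\nabla f_i(x^0)\big)\Big\|^2 .
\]

\begin{theorem}[{\citealp[Theorem~3]{FTR}}]\label{thm:main}
Under Assumptions~\ref{as:smooth} and~\ref{as:var}, run \eqref{eq:method} with an $\alpha$-contractive compressor, any $\eta\in(0,1]$, any $\Binit\ge1$, and $0<\gamma\le\min\{\frac{\alpha}{20\wL},\frac{\eta}{7L}\}$. Then for every $T\ge1$,
\begin{equation}\label{eq:general}
\E\|\nabla f(\hat x^T)\|^2\le\frac{32\Lambda_0}{\gamma T}+\frac{32\eta^3\sigma^2}{\alpha^2}+\frac{4\eta^2\sigma^2}{\alpha}+\frac{8\eta\sigma^2}{n}.
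\end{equation}
In particular, if $\gamma$ takes its largest allowed value, $\Binit=\lceil\sigma^2/(L\delta_0)\rceil$, and
\begin{equation}\label{eq:eta}
\eta=\min\left\{1,\ \Big(\frac{L\delta_0\alpha^2}{\sigma^2T}\Big)^{1/4},\ \Big(\frac{L\delta_0\alpha}{\sigma^2T}\Big)^{1/3},\ \Big(\frac{L\delta_0n}{\sigma^2T}\Big)^{1/2},\ \frac{\alpha\sqrt{L\delta_0\Binit}}{\sigma}\right\},
\end{equation}
then
\begin{equation}\label{eq:rate}
\E\|\nabla f(\hat x^T)\|^2=\cO\left(\frac{\wL\delta_0}{\alpha T}+\Big(\frac{L\delta_0\sigma^{2/3}}{\alpha^{2/3}T}\Big)^{3/4}+\Big(\frac{L\delta_0\sigma}{\sqrt\alpha\,T}\Big)^{2/3}+\Big(\frac{L\delta_0\sigma^2}{nT}\Big)^{1/2}\right).
\end{equation}
\end{theorem}

The complete proof is in Appendices~\ref{app:lemma} and~\ref{app:main}.

\begin{remark}
The original theorem is stated up to absolute constants. The coefficients in our final inequality \eqref{eq:final} are within a factor of four of those in the original proof.
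\end{remark}

\subsection{Double momentum from the same lemma!}

\citet{FTR} also propose averaging a second time before compressing. One sets $u_i^0=v_i^0$ and replaces the last line of \eqref{eq:method} by
\begin{equation}\label{eq:double}
\text{\alg{EF21-SGD2M}:}\qquad u_i^{t+1}=(1-\eta)u_i^t+\eta v_i^{t+1},\qquad g_i^{t+1}=g_i^t+\cC(u_i^{t+1}-g_i^t).
\end{equation}
In Appendix~\ref{app:double}, one more use of the tracking lemma gives their rate.

\begin{corollary}[{\citealp[Corollary~3]{FTR}}]\label{cor:double}
In the setting of Theorem~\ref{thm:main}, run \eqref{eq:double} with $\gamma=\min\{\frac{\alpha}{60\wL},\frac{\eta}{16L}\}$, $\Binit=\lceil\sigma^2/(L\delta_0)\rceil$, and $\eta$ given by \eqref{eq:eta} without its third entry. Then \eqref{eq:rate} holds without its third term. Hence $\E\|\nabla f(\hat x^T)\|\le\varepsilon$ once $T$ exceeds an absolute constant times
\[
\frac{\wL\delta_0}{\alpha\varepsilon^2}+\frac{L\delta_0\sigma^{2/3}}{\alpha^{2/3}\varepsilon^{8/3}}+\frac{L\delta_0\sigma^2}{n\varepsilon^4}.
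\]
\end{corollary}

\appendix

\section{Tracking Lemma}\label{app:lemma}

For a sequence $a=(a^t)$ of square-integrable random vectors in a normed space, define
\[
\tn{a}:=\Big(\frac1T\sum_{t=0}^{T-1}\E\|a^t\|^2\Big)^{1/2}.
\]
This is an $L^2$ norm, so it obeys the triangle inequality. We write $\tn{\cdot}_n$ and $\tn{\cdot}_*$ when the underlying norm is $\|\cdot\|_n$ or $\|\cdot\|_*$ from \eqref{eq:norm}.

\begin{lemma}\label{lem}
Let $\theta\in(0,1]$ and $s\ge0$. If square-integrable sequences $a$ and $b$ satisfy $\E\|a^{t+1}\|^2\le(1-\theta)\,\E\|a^t+b^t\|^2+s$ for all $t\ge0$, then
\[
\big(\tn{a}+\tn{b}\big)^2\le\frac{4}{\theta^2}\tn{b}^2+\frac{2r}{\theta},\qquad\text{where}\quad r:=s+\frac{\E\|a^0\|^2}{T}.
\]
\end{lemma}

\begin{proof}
Put $X:=\tn a+\tn b$, so that $\tn{a+b}\le X$. Averaging the hypothesis over $t<T$ gives $(X-\tn b)^2=\tn a^2\le(1-\theta)X^2+r$. Expanding the square, we get
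\[
\theta X^2\le2X\tn b+r\le\frac\theta2X^2+\frac2\theta\tn b^2+r,
\]
which rearranges to the claim.
\end{proof}

\section{EF21-SGDM (Proof of Theorem~\ref{thm:main})}\label{app:main}

Define the momentum error, the compression error, the drift and the noise by
\begin{align*}
m_i^t&:=\nabla f_i(x^t)-v_i^t, & \Delta_i^t&:=\nabla f_i(x^{t+1})-\nabla f_i(x^t),\\
e_i^t&:=v_i^t-g_i^t, & \zeta_i^t&:=\nabla f_i(x^{t+1},\xi_i^{t+1})-\nabla f_i(x^{t+1}).
\end{align*}
Without the index $i$, these four symbols denote tuples in $(\R^d)^n$. All iterates are square integrable, by induction on $t$ from the assumptions and Definition~\ref{def:C}. The history up to the computation of $g^t$ determines $x^{t+1}$, $m^t$, $e^t$ and $\Delta^t$. Given this history, the vectors $\zeta_i^t$ are independent and centered. Hence $\zeta^t$ is orthogonal in expectation to $m^t$, $e^t$ and $\Delta^t$ in any fixed inner product, and with the constants \eqref{eq:star},
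\[
\E\|\zeta^t\|_n^2\le\sigma^2,\qquad \E\|\zeta^t\|_*^2\le\sigma_*^2,\qquad \|\Delta^t\|_*\le\gamma L_*\|g^t\|.
\]
In this notation, the momentum update is
\begin{equation}\label{eq:inc}
v_i^{t+1}-v_i^t=\eta(m_i^t+\Delta_i^t)+\eta\zeta_i^t .
\end{equation}

\textbf{Part I. Bounding the momentum error.}
By \eqref{eq:inc}, $m^{t+1}=(1-\eta)(m^t+\Delta^t)-\eta\zeta^t$, so
\[
\E\|m^{t+1}\|_*^2\le(1-\eta)\,\E\|m^t+\Delta^t\|_*^2+\eta^2\sigma_*^2 .
\]
Lemma~\ref{lem} with $\theta=\eta$ gives
\begin{equation}\label{eq:M}
M:=\big(\tn m_*+\tn\Delta_*\big)^2\le\frac{4\gamma^2L_*^2}{\eta^2}\tn g^2+N,
\qquad N:=2\eta\sigma_*^2+\frac{2\,\E\|m^0\|_*^2}{\eta T}.
\end{equation}
By the step-size condition, $4\gamma^2L_*^2/\eta^2\le4(\frac1{49}+\frac1{100})\le\frac18$.

\medskip
\textbf{Part II. Bounding the compression error.}
The vector $e_i^{t+1}$ is the error made in compressing $v_i^{t+1}-g_i^t=e_i^t+(v_i^{t+1}-v_i^t)$. By Definition~\ref{def:C} and \eqref{eq:inc},
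\[
\E\|e^{t+1}\|_n^2\le(1-\alpha)\,\E\|e^t+\eta(m^t+\Delta^t)\|_n^2+\eta^2\sigma^2 .
\]
Since $e^0=0$, Lemma~\ref{lem} with $\theta=\alpha$ and the definition of $\|\cdot\|_*$ give
\begin{equation}\label{eq:e}
\tn e_n^2\le\frac{4\eta^2}{\alpha^2}\tn{m+\Delta}_n^2+\frac{2\eta^2\sigma^2}{\alpha}\le M+\frac{2\eta^2\sigma^2}{\alpha}.
\end{equation}

\textbf{Part III. Closing the loop.}
Smoothness gives $f(x^{t+1})\le f(x^t)-\gamma\langle\nabla f(x^t),g^t\rangle+\frac{L\gamma^2}{2}\|g^t\|^2$. As $\nabla f(x^t)-g^t=\bar m^t+\bar e^t$, we have $2\langle\nabla f(x^t),g^t\rangle=\|\nabla f(x^t)\|^2+\|g^t\|^2-\|\bar m^t+\bar e^t\|^2$. Telescoping and taking expectations,
\begin{equation}\label{eq:descent}
\E\|\nabla f(\hat x^T)\|^2+(1-\gamma L)\tn g^2\le\frac{2\delta_0}{\gamma T}+\tn{\bar m+\bar e}^2 .
\end{equation}
Both $\|z\|_*$ and $\|z\|_n$ are at least $\|\bar z\|$. So \eqref{eq:e} and \eqref{eq:M} give
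\[
\tn{\bar m+\bar e}^2\le2\tn m_*^2+2\tn e_n^2\le4M+\frac{4\eta^2\sigma^2}{\alpha}\le\frac12\tn g^2+4N+\frac{4\eta^2\sigma^2}{\alpha}.
\]
Since $1-\gamma L\ge\frac12$, the terms in $\tn g$ drop out of \eqref{eq:descent}, leaving
\begin{equation}\label{eq:final}
\E\|\nabla f(\hat x^T)\|^2\le\frac{2\delta_0}{\gamma T}+\frac{8\,\E\|m^0\|_*^2}{\eta T}+8\eta\sigma_*^2+\frac{4\eta^2\sigma^2}{\alpha}.
\end{equation}
Writing out $\|m^0\|_*^2$ and $\sigma_*^2$ proves \eqref{eq:general}.

\medskip
\textbf{Part IV. Substituting the parameters.}
Put $R:=L\delta_0/(\eta T)$. The initialization gives $\E\|m^0\|_*^2\le\sigma_*^2/\Binit$, and $1/\gamma\le20\wL/\alpha+7L/\eta$. So the right side of \eqref{eq:final} is
\[
\cO\left(\frac{\wL\delta_0}{\alpha T}+R+\frac{\eta^3\sigma^2}{\alpha^2}+\frac{\eta^2\sigma^2}{\alpha}+\frac{\eta\sigma^2}{n}+\frac{\eta\sigma^2}{\alpha^2\Binit T}+\frac{\sigma^2}{\eta n\Binit T}\right).
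\]
Each of the five terms containing $\sigma$ is at most $R$. For the first four, this says precisely that $\eta$ is at most the second, third, fourth and fifth entry of \eqref{eq:eta}, respectively. For the last, it follows from $\Binit\ge\sigma^2/(L\delta_0)$.

It remains to bound $R$. If $\eta$ equals the second, third or fourth entry of \eqref{eq:eta}, then $R$ equals the second, third or fourth term of \eqref{eq:rate}. The other two entries are at least $\alpha$, and for them $R\le L\delta_0/(\alpha T)\le\wL\delta_0/(\alpha T)$. This proves \eqref{eq:rate}. \qed

\section{EF21-SGD2M (Proof of Corollary~\ref{cor:double})}\label{app:double}

Keep $m$, $\Delta$, $\zeta$, $M$ and $N$ from Appendix~\ref{app:main}. The derivation of \eqref{eq:M} does not depend on how $g^t$ is formed from the past. The new step-size gives $4\gamma^2L_*^2/\eta^2\le4(\frac1{256}+\frac1{900})\le\frac1{48}$.

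Put $q_i^t:=v_i^t-u_i^t$ and $b^t:=\eta(m^t+\Delta^t)$, and now let $e_i^t:=u_i^t-g_i^t$. By \eqref{eq:inc}, $v_i^{t+1}-u_i^t=q_i^t+b_i^t+\eta\zeta_i^t$. Multiplying this vector by $1-\eta$ gives $q_i^{t+1}$, and multiplying it by $\eta$ gives $u_i^{t+1}-u_i^t$. Therefore
\begin{align*}
\E\|q^{t+1}\|_*^2&\le(1-\eta)\,\E\|q^t+b^t\|_*^2+\eta^2\sigma_*^2,\\
\E\|e^{t+1}\|_n^2&\le(1-\alpha)\,\E\|e^t+\eta(q^t+b^t)\|_n^2+\eta^4\sigma^2 .
\end{align*}
Since $q^0=e^0=0$, Lemma~\ref{lem} gives
\[
Q:=\big(\tn q_*+\tn b_*\big)^2\le4M+N,\qquad \tn e_n^2\le Q+\frac{2\eta^4\sigma^2}{\alpha}.
\]
Inequality \eqref{eq:descent} now holds with $\bar m+\bar q+\bar e$ in place of $\bar m+\bar e$, and
\[
\tn{\bar m+\bar q+\bar e}^2\le3M+6Q+\frac{6\eta^4\sigma^2}{\alpha}\le\frac{27}{48}\tn g^2+33N+\frac{6\eta^4\sigma^2}{\alpha}.
\]
We have $1-\gamma L\ge\frac{15}{16}\ge\frac{27}{48}$ and $\eta^4\sigma^2/\alpha\le\eta\sigma_*^2\le N$. So \eqref{eq:final} holds up to an absolute constant without its last term, which is the only term that needed the third entry of \eqref{eq:eta}. Part~IV then gives \eqref{eq:rate} without its third term, and Jensen's inequality gives the iteration count. \qed

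\end{document}
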